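# The DPSV Algorithm for Linear Fisher Markets Is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the balanced-flow algorithm of Devanur, Papadimitriou, Saberi and Vazirani for linear Fisher markets is strongly polynomial, although it has been regarded as only weakly polynomial since it appeared. With the equality subgraph recomputed from the prices at the start of each phase, it finds an exact equilibrium in $O(n^{7/2})$ phases, where $n$ counts buyers and goods. No scaling, contraction or restart is added. We also show that it can take $\Omega(n^2)$ phases, and that the same authors' simple algorithm, which does without balanced flows, can take $2^{\Omega(n)}$ phases on inputs with $O(n)$-bit numbers.

## 1 Introduction

In a linear Fisher market, buyers with fixed budgets and linear utilities compete for divisible goods, and the task is to find prices that clear the market. Devanur, Papadimitriou, Saberi and Vazirani (DPSV) [3] gave the first exact polynomial time algorithm. It works in phases. A phase raises the prices of the goods wanted by the buyers with the most unspent money, draws in other buyers as they come into competition, and stops when some group of buyers has no money left.

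DPSV bound the number of phases by $O(n^2(\log n+n\log U+\log M))$, where $U$ is the largest utility and $M$ is the total money. They state that the algorithm is not strongly polynomial, and they expect strong polynomiality to need a different kind of algorithm. Later work looked for such algorithms and found them. We ask a question that seems to have been passed over: does the running time of the original algorithm really depend on $U$ and $M$? It does not.

### 1.1 Prior algorithmic results

Orlin [11] gave the first strongly polynomial algorithm for linear Fisher markets, with running time $O(n^4\log n)$. Végh [15] gave another, for a class of convex cost flow problems. Garg and Végh [8] treated linear exchange markets, building on the balanced-flow algorithm of Duan and Mehlhorn [4]. Recently Garg, Taherijam and Vazirani [7] extended Orlin's method to Arctic auctions.

These algorithms share one design. A geometrically convergent process reveals edges that carry money at equilibrium. When the next such edge is many orders of magnitude away, a separate routine uses the revealed edges to jump ahead. The DPSV algorithm has no such routine, and it carries nothing but the prices from one phase to the next.

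The known lower bounds are consistent with the view that it is only weakly polynomial. Vazirani [14, Section 11] showed that a phase may remove an exponentially small fraction of the unspent money. For balanced-flow algorithms in exchange markets, Chaudhury and Mehlhorn [2] gave instances on which the number of iterations grows with $\log U$. We know of no earlier polynomial bound on the DPSV algorithm that is independent of the input numbers.

### 1.2 Contributions of this work

We prove three results. The first two concern Algorithm 2 of [3], with the two conventions stated in Section 2. No nondegeneracy is assumed.

- The algorithm ends after $O(n^{7/2})$ phases and $O(n^{11/2})$ max-flow computations, on numbers of polynomial size (Theorem 10).
- Some markets require $\Omega(n^2)$ phases (Theorem 11).
- Algorithm 1 of [3], which raises all unfrozen prices together, requires $2^{\Omega(n)}$ phases on some markets with $O(n)$-bit numbers (Theorem 14). Whether that algorithm is polynomial is asked in [3, Section 9].

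Thus the use of balanced flows turns an exponential algorithm into a strongly polynomial one. Our bound does not improve on Orlin's running time. Its content is that a plain ascending-price process achieves what the jump routines were built for.

Several ingredients are borrowed. Measuring progress by edges that become permanent goes back to Tardos [12], and Lemma 5 is of the kind used in [8, 11, 15]. Goldberg and Tarjan [9] showed, for minimum-mean cycle canceling, that such an argument can live entirely in the analysis. Lemma 2 and Corollary 4 restate the progress argument of [3]. Lemma 3 is a form of the optimality of lexicographically optimal flows for convex objectives [6, 10]. The new step is a potential function that measures the buyers with the *least* surplus (Lemmas 6–8).

## 2 Fisher's linear case and the DPSV algorithm

There is a set $A$ of goods, one unit of each, and a set $B$ of buyers. Let $n=|A|+|B|$. Buyer $i$ has an integer budget $e_i\ge1$ and an integer utility $u_{ij}\ge 0$ for good $j$. Every buyer values some good and every good is valued by some buyer. We write $v(S)=\sum_{k\in S}v_k$.

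A *state* is a pair of positive vectors $(\beta,p)$ with $u_{ij}\beta_i\le p_j$ for all $i,j$. Here $p$ holds the prices and $1/\beta_i$ is the bang per buck recorded for buyer $i$. The pair $(i,j)$ is an *edge* if $u_{ij}\beta_i=p_j$. The edges form the equality subgraph, and $\Gamma(\cdot)$ denotes neighborhood in it.

A *flow* is a vector $f\ge0$ of payments along edges such that $\sum_i f_{ij}=p_j$ for every good and every *surplus* $e_i-\sum_jf_{ij}$ is nonnegative. The algorithm maintains:

**Invariant:** A flow exists. Equivalently, $p(S)\le e(\Gamma(S))$ for every $S\subseteq A$.

A nonempty set $S$ is *tight* if equality holds. The total surplus is $\sigma=e(B)-p(A)$. A state that satisfies the Invariant and has $\sigma=0$ is an equilibrium, and one exists [5]. For the analysis, fix an equilibrium $(\beta^*,p^*)$ and a flow $f^*$ in it. By canceling cycles, we may assume that $f^*$ has at most $n-1$ positive entries.

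A flow is *balanced* if it minimizes the sum of the squared surpluses. By strict convexity, all balanced flows of a state have the same surplus vector $\gamma$. From now on "surplus" refers to this vector. The *level* of good $j$ is $\lambda_j=\max_{i\in\Gamma(j)}\gamma_i$. In a balanced flow,

$$f_{ij}>0\ \Longrightarrow\ \gamma_i=\lambda_j, \tag{1}$$

since otherwise a little of this payment could be moved to a buyer with a larger surplus.

Call $H\subseteq B$ *closed* if, in a balanced flow, no buyer outside $H$ pays for a good in $\Gamma(H)$. This is equivalent to $p(\Gamma(H))=e(H)-\gamma(H)$, so the choice of balanced flow is immaterial. The *closure* of $H$ is obtained by repeatedly adding the buyers who pay for a good in $\Gamma(H)$. These are the buyers who can reach $H$ in the residual network of [3]. By (1), taking the closure does not change the minimum surplus in $H$, and the set of buyers of maximum surplus is closed.

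The initial state is obtained by setting $p_j=1/|A|$ and $\beta_i=\min_j p_j/u_{ij}$, and then lowering each $p_j$ to $\max_i u_{ij}\beta_i$. While $\sigma>0$, the algorithm executes the following phase.

> **A phase of the DPSV algorithm**
>
> 1. Set $\beta_i=\min_j p_j/u_{ij}$ for all $i$. Compute a balanced flow. Let $\delta$ be the maximum surplus, and let $H$ be the set of buyers attaining it.
> 2. Multiply $\beta_i$ for $i\in H$, and $p_j$ for $j\in\Gamma(H)$, by a factor $x$ that rises from 1. This deletes the edges from $B\setminus H$ to $\Gamma(H)$. Stop at the first of two events.
>    - **Event 1:** a buyer in $H$ acquires an edge to a good outside $\Gamma(H)$.
>    - **Event 2:** a subset of $\Gamma(H)$ becomes tight.
> 3. If Event 2 occurred, end the phase. Otherwise recompute a balanced flow, replace $H$ by its closure, and return to line 2.

This is Algorithm 2 of [3], with two points made explicit that its pseudocode leaves open. First, pairs that attain equality simultaneously become edges together. Second, the deletions in line 2 may leave a buyer with no edges, and line 1 restores her edges from the prices.

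An *iteration* is one execution of line 2. A balanced flow, and the value of $x$ at which Event 2 occurs, can each be found with $O(n)$ max-flow computations [3, Lemma 7 and Corollary 21]. A *step* is a passage from one state to the next, that is, an iteration or the update of $\beta$ in line 1.

## 3 High level idea of the analysis

Once $\sigma$ falls below an equilibrium payment $f^*_{ij}$, the pair $(i,j)$ is an edge forever. There are fewer than $n$ such payments, and $\sigma$ converges geometrically. The difficulty is that the largest payment $v$ still below $\sigma$ may be smaller than $\sigma$ by an arbitrary factor. Geometric convergence then says nothing useful about how long it takes to reach $v$.

We use the rule that ends a phase. The minimum surplus in $H$ starts at $\delta$ and must fall all the way to zero. It therefore passes through every smaller scale $\ell$, including scales just above $v$. Consider

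$$\Psi_\ell=\sum_i \max(\ell-\gamma_i,0)^2 .$$

Rebalancing decreases $\Psi_\ell$, and each passage through scale $\ell$ forces a definite decrease, unless it is offset by price increases on goods of level below $\ell$. But a good of level below $\ell$ is within $n\ell$ of its equilibrium price. So the total offset is bounded in terms of $n$ and $\ell$, however large $\sigma$ is. Only polynomially many phases can therefore start with $\sigma$ far above $v$.

## 4 Progress within a phase

**Lemma 1** *At the start of each iteration, $H$ is closed and its members have positive surplus. Each iteration has $x>1$, and a phase has at most $n$ iterations. Every step preserves the Invariant and lowers no price. Every balanced flow of the state before a step is supported on edges of the state after it.*

**Proof:** Line 1 changes $\beta_i$ only for buyers without edges, so it can only add edges. The first assertion holds after line 1, because $\sigma>0$.

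Suppose it holds at the start of an iteration, and let $f$ be a balanced flow. An edge used by $f$ has both ends in $H\cup\Gamma(H)$ or neither, so it survives. For $x$ slightly above 1, multiplying the payments of $H$ by $x$ leaves their surpluses positive. Hence both events require $x>1$. The goods outside $\Gamma(H)$ can be paid for as before, and $H$ can pay for $\Gamma(H)$ until Event 2. So the Invariant is preserved.

Suppose the iteration ends with Event 1 alone, and let $H$ be the set it used. None of the subsets of the raised goods is tight, so $H$ could pay slightly higher prices for them. The new state thus has a flow that leaves money with every member of $H$.

In the new state, let $Z$ be the set of buyers of surplus zero and $S$ the set of goods of level zero. Then $\Gamma(S)\subseteq Z$, and $p(S)=e(Z)$ by (1). So every flow exhausts the budgets of $Z$, and $Z\cap H=\emptyset$. Taking the closure preserves the minimum surplus, which proves the first assertion for the next iteration. Finally, every iteration but the last enlarges $\Gamma(H)$. ∎

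**Lemma 2** *For each phase there are numbers $\delta=\mu_0>\mu_1>\dots>\mu_q=0$, with $q\le n$, and distinct iterations $t_1,\dots,t_q$ of the phase, such that in iteration $t_s$ the surplus of some buyer goes from at least $\mu_{s-1}$ to $\mu_s$.*

**Proof:** Follow the minimum surplus in $H$ from state to state. It starts at $\delta$. It ends at 0, since the neighbors of the final tight set lie in $H$. Let the $\mu_s$ be its successive record lows. Closure does not change the minimum. So each new record is attained by a buyer who was in $H$ when the iteration began, and her surplus was then at least the previous record. ∎

We call the interval $I_{t_s}=[\mu_s,\mu_{s-1}]$ the *drop* of step $t_s$. For all other steps $t$, let $I_t=\emptyset$. We write $|I|$ for the length of an interval. Primes will refer to the state after a step.

**Lemma 3** *Let $\psi$ be a convex function with derivative $h$, and put $D(y,y')=\psi(y)-\psi(y')-h(y')(y-y')\ge0$. In every step,*

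$$\sum_i\psi(\gamma_i)-\sum_i\psi(\gamma'_i)\ \ge\ \sum_i D(\gamma_i,\gamma_i')+\sum_j h(\lambda'_j)(p'_j-p_j).$$

**Proof:** Let $f$ and $f'$ be balanced flows before and after the step. The left side, minus the first sum on the right, equals

$$\sum_i h(\gamma_i')(\gamma_i-\gamma_i')=\sum_{i,j}h(\gamma'_i)f'_{ij}-\sum_{i,j}h(\gamma_i')f_{ij}.$$

By (1), the first of these sums is $\sum_jh(\lambda_j')p'_j$. By Lemma 1, $f_{ij}>0$ implies that $(i,j)$ is an edge of the new state, so $\gamma_i'\le\lambda_j'$. As $h$ is nondecreasing, the second sum is at most $\sum_jh(\lambda'_j)p_j$. ∎

**Corollary 4** *The quantity $\Phi=\sum_i\gamma_i^2$ never increases, and each phase multiplies it by at most $1-1/n^2$.*

**Proof:** With $\psi(y)=y^2$, Lemma 3 shows that step $t$ decreases $\Phi$ by at least $|I_t|^2$. A phase has at most $n$ drops, of total length $\delta$. So it decreases $\Phi$ by at least $\delta^2/n$, and $\Phi\le n\delta^2$ when $\delta$ is computed. ∎

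## 5 Comparing a state with the equilibrium

**Lemma 5** *In any state satisfying the Invariant, $p\le p^*$. Moreover, $f^*_{ij}\le\sigma$ for every pair $(i,j)$ that is not an edge.*

**Proof:** Put $\rho_i=\beta_i^*/\beta_i$ for buyers and $\rho_j=p^*_j/p_j$ for goods. If $(i,j)$ is an edge of the current state, then $\rho_j\ge\rho_i$. If $f^*_{ij}>0$, then $\rho_j\le\rho_i$, and the inequality is strict unless $(i,j)$ is a current edge.

Let $S$ and $T$ be the goods and the buyers with $\rho<1$. Then $\Gamma(S)\subseteq T$, and under $f^*$ the buyers in $T$ pay only for goods in $S$. Thus $p(S)\le e(T)\le p^*(S)$, which forces $S=\emptyset$.

Now let $(i,j)$ be a non-edge with $f^*_{ij}>0$. Redefine $S$ and $T$ as the goods and the buyers with $\rho\ge\rho_i$. Then $i\in T$ and $j\notin S$. In a current flow, $T$ pays only for goods in $S$. Under $f^*$, only $T$ pays for goods in $S$. Hence

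$$e(T)-\sigma\le p(S)\le p^*(S)\le e(T)-f^*_{ij}. \qquad ∎$$

Define the *gap* of good $j$ as $d_j=p^*_j-p_j$. Gaps are nonnegative and never increase. Let $\varepsilon$ be the sum of $f^*_{ij}$ over all pairs that are not edges of the current state.

**Lemma 6** *If $\lambda_j<\ell$, then $d_j\le |B|\ell+\varepsilon$.*

**Proof:** Let $S$ be the goods of level below $\ell$ and $T$ the buyers of surplus below $\ell$. By (1), the money spent by $T$ is exactly the money spent on $S$. So $p(S)\ge e(T)-|B|\ell$. No edge joins $B\setminus T$ to $S$, so $p^*(S)\le e(T)+\varepsilon$. Thus $d(S)\le|B|\ell+\varepsilon$, and all gaps are nonnegative. ∎

## 6 Establishing strongly polynomial running time

The bound in the next lemma does not involve $\sigma$. This is what lets the algorithm cross many orders of magnitude in few phases.

**Lemma 7** *Let $\ell>0$, and consider finitely many consecutive steps in all of whose states $\varepsilon\le\ell$. Then*

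$$\sum_t \big|I_t\cap[0,\ell]\big|^2\le 3n^2\ell^2 .$$

**Proof:** Take $\psi(y)=\max(\ell-y,0)^2$ and $\Psi=\sum_i\psi(\gamma_i)$. Then $0\le\Psi\le|B|\ell^2$. The derivative $h$ vanishes on $[\ell,\infty)$ and is at least $-2\ell$ on $[0,\ell]$.

For $y'<\ell$ and $y\ge y'$ we have $D(y,y')\ge(\min(y,\ell)-y')^2$. Indeed, this is an equality when $y\le\ell$. When $y>\ell$,

$$D(y,y')=2(\ell-y')(y-y')-(\ell-y')^2\ge(\ell-y')^2.$$

Write $w_t=|I_t\cap[0,\ell]|$. Lemmas 2 and 3 give

$$w_t^2\ \le\ \Psi-\Psi'+2\ell\sum_{j:\ \lambda_j'<\ell}(d_j-d_j'). \tag{2}$$

By Lemma 6, every good in this sum has $d'_j\le(|B|+1)\ell\le n\ell$.

Call a step *exceptional* if some gap goes from more than $n\ell$ to at most $n\ell$. There are at most $|A|$ exceptional steps. For these we replace (2) by the trivial bound

$$w_t^2\le\ell^2\le\Psi-\Psi'+n\ell^2 .$$

In any other step, every good in the sum of (2) already had $d_j\le n\ell$. So over all such steps together, each good contributes at most $n\ell$ to these sums. Adding over all steps, the terms $\Psi-\Psi'$ telescope, and

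$$\sum_tw_t^2\le|B|\ell^2+|A|n\ell^2+2|A|n\ell^2\le3n^2\ell^2. \qquad ∎$$

Let $v_1>\dots>v_s$ be the distinct positive entries of $f^*$, so that $s\le n-1$. Put $v_0=\infty$ and $v_{s+1}=0$. For $0\le r\le s$, *stage $r$* consists of the phases that start with $v_{r+1}\le\sigma<v_r$. These phases are consecutive, because $\sigma$ never increases.

**Lemma 8** *Each stage has $O(n^{5/2})$ phases.*

**Proof:** Take any finite initial segment of stage $r$. Let $v>0$ be the value of $\sigma$ at the start of its last phase, so that $v\ge v_{r+1}$. Throughout the segment $\sigma<v_r$. By Lemma 5, every non-edge then has $f^*_{ij}\le v_{r+1}$. Hence $\varepsilon\le nv$ throughout the segment.

Let $R=\lceil\sqrt n\,\rceil$, and let $\ell_k=2^knv$ for $0\le k\le R$. Call a phase of the segment *early* if it starts with $\sigma\ge n\ell_R$, and *late* otherwise.

*Early phases.* For $1\le k\le R$, put

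$$w_{t,k}=\big|I_t\cap[\ell_{k-1},\ell_k]\big|\,/\,\ell_k .$$

An early phase has $\delta\ge\ell_R$, so its drops cover $[\ell_0,\ell_R]$. The numbers $w_{t,k}$ belonging to this phase therefore sum to $R/2$. At most $n+R\le2n$ of them are nonzero, since they come from the common refinement of two partitions into intervals. By Cauchy–Schwarz, their squares sum to at least $R^2/(8n)\ge1/8$.

On the other hand, Lemma 7 with $\ell=\ell_k$ gives $\sum_tw_{t,k}^2\le3n^2$ over the whole segment, for each $k$. So there are at most $24n^2R$ early phases.

*Late phases.* The first late phase starts with $\Phi\le\sigma^2<4^Rn^4v^2$. The last one starts with $\Phi\ge v^2/n$. By Corollary 4, there are at most $1+n^2\ln(4^Rn^5)$ late phases.

Both counts are $O(n^{5/2})$, whichever segment was taken. ∎

### 6.1 The size of the numbers

It remains to bound the encoding length of the prices. This needs an argument, because one price is repeatedly multiplied by a ratio of others. A related algorithm is analyzed from this point of view in [1].

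The *size* of a fraction $a/b$ in lowest terms is $\log_2\max(|a|,|b|)$. Let $L=n\log_2(U+1)+\log_2M$, and call a number *short* if its size is $O(L)$. The initial prices are short.

**Lemma 9** *Suppose all prices have size at most $z$ at the start of a phase. Then they have size at most $3z+O(L)$ after each of its iterations, and at most $z+O(L)$ at its end.*

**Proof:** Let $K$ be a connected subgraph of the equality subgraph containing a good $j$. Choose a spanning tree of $K$, and let $Q\le U^n$ be the product of its utilities. For each good $k$ and buyer $i$ of $K$, the numbers $Qp_k/p_j$ and $Q\beta_i/p_j$ are integers at most $U^{2n}$. So $p_k/p_j$, $\beta_i/p_j$ and $p(K\cap A)/p_j$ are all short.

Let $p^0$ be the starting prices and $H_0$ the starting set $H$. Every buyer has an edge after line 1, and $H_0$ is closed. So each component $K$ of the graph on $H_0\cup\Gamma(H_0)$ contains a good and satisfies

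$$p^0(K\cap A)=e(K\cap B)-|K\cap B|\,\delta.$$

It follows that

$$p^0_j=a_j+b_j\delta\qquad (j\in\Gamma(H_0)), \tag{3}$$

with $a_j,b_j$ short and $b_j\ne0$. In particular, $\delta$ has size at most $z+O(L)$.

Let $X$ be the product of the factors $x$ used so far in the phase. Edges inside $H\cup\Gamma(H)$ are not lost during the phase, and they connect each vertex of this set to some $j\in\Gamma(H_0)$. So every raised price, and every $\beta_i$ with $i\in H$, is a short multiple of $Xp_j^0$ for some such $j$.

If an iteration ends with a new edge $(i,k)$, then $u_{ik}\beta_i=p^0_k$. Hence $X$ has size at most $2z+O(L)$, and the prices have size at most $3z+O(L)$.

At the end of the phase, consider the graph on $S\cup\Gamma(S)$ for the tight set $S$. By the Invariant, each of its components is itself tight, so its prices are short. Hence $Xp^0_k$ is short for some $k\in\Gamma(H_0)$. By (3), every raised price is now a short multiple of

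$$\frac{a_j+b_j\delta}{a_k+b_k\delta}.$$

After clearing denominators, the numerator and denominator here are linear forms in the numerator and denominator of $\delta$, with short integer coefficients. So the size is at most $z+O(L)$. ∎

There are at most $n$ stages. Each phase has at most $n$ iterations, and each iteration uses $O(n)$ max-flow computations. The capacities in these computations are formed from the current prices and budgets by sums, differences and ratios of sums. Using any strongly polynomial max-flow algorithm, we obtain:

**Theorem 10** *On every linear Fisher market with $n$ buyers and goods, the DPSV algorithm as stated in Section 2 finds an exact equilibrium in $O(n^{7/2})$ phases and $O(n^{11/2})$ max-flow computations. All prices have size $O(n^{7/2}L)$. The algorithm is therefore strongly polynomial.*

**Remark:** Lemmas 1–8 use neither integrality nor the particular initial state. The bound on phases thus holds for real data and any starting state that satisfies the Invariant. One example is the old equilibrium after some budgets have been increased.

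## 7 A quadratic lower bound

The number of phases is not linear in general. In the following market, the same buyers compete afresh at each of many scales.

Let $m\ge2$, $q=1/(10m^2)$, $\theta_t=q^{2t-1}$ and $\eta_t=q^{2t}$. There are $m$ *bidders*, bidder $i$ having budget $m+1-i$. There are $m$ *dealers*, dealer $t$ having budget $2m+t$. Each buyer $i$ has a private good, which only she values, with utility $e_i$. There are also $m$ *tokens* $g_1,\dots,g_m$. Dealer $t$ has utility $\eta_t$ for $g_t$. Bidder $i$ has utility $\eta_t(1+\pi_t(i)\theta_t)$ for $g_t$, where $\pi_t(i)=i$ for odd $t$ and $\pi_t(i)=m+1-i$ for even $t$. All other utilities are zero. Scaling the utilities to integers does not affect the run.

**Theorem 11** *On this market, which has $n=5m$, the DPSV algorithm takes at least $m(m+1)/2$ phases.*

**Proof:** Write $u_{it}$ for the utility of buyer $i$ for $g_t$. The positive utilities for $g_t$ lie in $[\eta_t,2\eta_t]$, and any two differ by at least $\eta_t\theta_t$. By the Invariant, each buyer always has an edge to her private good. Its price is $e_i\beta_i$, so $\beta_i\le1$.

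Say that $i$ *holds* $g_t$ if she is its only neighbor, has no other token edge, and has surplus zero. Then $\beta_i=e_i/(e_i+u_{it})$, so

$$u_{it}-4\eta_t^2\le p(g_t)\le u_{it}.$$

Since $4\eta_t<\theta_t$, no buyer with a smaller utility for $g_t$ can ever have an edge to it again.

Initially the token prices are at most $2\eta_t/(3m)$. The dealers have distinct surpluses exceeding $m$, so they go first, one per phase. Dealer $t$ acquires an edge to $g_t$ when her $\beta$ is at most $1/3$. Even after paying for all of $g_t$ she has surplus above $m$, so no bidder joins $H$. She ends the phase holding $g_t$, at a price of at least $\eta_t(1-\eta_t)$.

The run now proceeds in rounds $t=1,\dots,m$. We claim that in round $t$ the $m-t+1$ bidders holding no earlier token take $g_t$ one at a time, in increasing order of $\pi_t$, each in a phase of her own. The last of them keeps it.

Assume inductively that at the start of round $t$:

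- each earlier token is held by the last bidder of its round, and each of $g_t,\dots,g_m$ is held by its dealer;
- the remaining bidders have surpluses of at least $\eta_{t-1}/2$, strictly decreasing in $\pi_t$.

This holds for $t=1$, with $\eta_0=1$. Consider the phase of the next bidder $i$, which starts with $H=\{i\}$. She cannot acquire an edge to an earlier token, because its holder values it more. Also, while $\beta_i\le e_i/(e_i+u_{it})\le1-\eta_t/(m+1)$, we have for $s>t$

$$u_{is}\beta_i\le\eta_s(1+m\theta_s)\Big(1-\frac{\eta_t}{m+1}\Big)<\eta_s(1-\eta_s)\le p(g_s).$$

The strict inequality uses $m\theta_s+\eta_s\le(m+1)q\eta_t<\eta_t/(m+1)$. So she acquires no edge to a later token.

She acquires an edge to $g_t$ when $\beta_i=p(g_t)/u_{it}\le1-\theta_t/2$. After paying for all of $g_t$ she still has surplus at least $\theta_t/2-2\eta_t>2\eta_t$. The previous holder, on giving it up, has surplus $p(g_t)\le2\eta_t$. So the balanced flow assigns all of $g_t$ to $i$, the set $H$ remains $\{i\}$, and the phase ends with $i$ holding $g_t$.

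A displaced buyer is left with a surplus equal to the price she last paid. This lies in $[\eta_t/2,2\eta_t]$, below the surplus of every bidder still waiting. These prices strictly increase during the round. So the displaced bidders satisfy the inductive assumption for round $t+1$, in which the order is reversed. A displaced dealer has a surplus different from all others. She eventually has a phase alone, which creates no edge and affects nobody else. This proves the claim, and summing over the rounds proves the theorem. ∎

## 8 The simple algorithm takes exponential time

Algorithm 1 of [3] starts from the same initial state and divides the buyers and goods into *frozen* and *active* ones. It multiplies all active prices by a common rising factor. When a set of active goods becomes tight, it is frozen along with its neighbors, and a phase ends. When an active buyer acquires an edge to a frozen good, the frozen component of that good is reactivated. The algorithm maintains the Invariant and ends at equilibrium [3, Section 5 and Corollary 12].

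In this section $\beta_i=\min_jp_j/u_{ij}$ at all times, and we view the prices as moving continuously. We use three direct consequences of the description.

- (a) A frozen buyer can spend her whole budget along edges to frozen goods.
- (b) While prices move, no active buyer has an edge to a frozen good. So an active buyer loses no edge, and a frozen buyer loses no edge to a frozen good.
- (c) Within a phase the active set only grows. So the ratio of any two prices is monotone within a phase.

We build a market that computes maxima and minima of prices, and use it to fold one price ratio repeatedly. Doubling oscillations by folding is a familiar device; see, for example, [13]. The classical bad example for a primal-dual method is Zadeh's network for minimum cost flow [16].

Let $m\ge1$, $W_k=25^{m-k}$ and $r_k=1+3^{-k}$. For $0\le k\le m$, layer $k$ contains two goods, $a_k$ and $b_k$. Layer 0 has two buyers. One has budget $4W_0$ and values only $a_0$. The other has budget $W_0$ and values only $b_0$. Each layer $k\ge1$ has three buyers of budget $10W_k$, whose nonzero utilities are as follows.

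| | $a_{k-1}$ | $b_{k-1}$ | $a_k$ | $b_k$ |
|---|---|---|---|---|
| first buyer | 25 | | 1 | |
| second buyer | | 25 | 1 | |
| third buyer | 25 | 25 | | $r_k$ |

Multiplying the third row by $3^k$ makes the data integral. For a good $g$ in layer $k$, write $P(g)=p(g)/W_k$. The buyers of layer $k+1$ who value $g$ have total budget $\frac45W_k$. So the Invariant gives:

$$\text{if } P(g)>\tfrac45,\text{ then } g \text{ has an edge to a buyer of its own layer.} \tag{4}$$

**Lemma 12** *At all times, every buyer in a layer $k\ge1$ has an edge to a good of layer $k-1$.*

**Proof:** By the Invariant, $P(a_0)\le4.8$ and $P(b_0)\le1.8$. Suppose a good $g$ of layer $k\ge1$ has an edge to a buyer of layer $k$. Then $P(g)\le r_kP(g')$ for some good $g'$ of layer $k-1$. With (4), this gives $P(g)\le5\prod_kr_k<10$ for every good. So no buyer of a layer $k\ge1$ can spend her whole budget in layer $k$.

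The lemma holds initially, since at equal prices each such buyer prefers layer $k-1$. By (b), an active buyer keeps her edge. By (a), a frozen buyer has an edge to a frozen good of layer $k-1$, and by (b) she keeps it. ∎

The goods $a_0$ and $b_0$ start at the same price. By (a) and (b), neither stays frozen while its price is below $W_0$. So there is a moment $\tau_0$ at which $P(a_0)=P(b_0)=1$.

**Lemma 13** *From $\tau_0$ on, for every $k\ge1$,*

$$P(a_k)=\max\{P(a_{k-1}),P(b_{k-1})\},\qquad P(b_k)=r_k\min\{P(a_{k-1}),P(b_{k-1})\}.$$

**Proof:** We use induction on $k$, showing also that $P\ge1$ in layer $k$. This last statement holds for $k=0$. By Lemma 12, the three buyers of layer $k$ have $\beta/W_k$ equal to $P(a_{k-1})$, to $P(b_{k-1})$, and to the minimum of the two, respectively. Since $p_j\ge u_{ij}\beta_i$, both displayed relations hold with "$\ge$". In particular $P\ge1$ in layer $k$. By (4), both goods then have an edge to a buyer of layer $k$, which gives equality. ∎

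**Theorem 14** *This market has $n=5m+4$ and budgets and utilities of $O(n)$ bits. Algorithm 1 of [3] takes at least $2^{m-1}$ phases on it.*

**Proof:** Let $y_k=\ln(p(a_k)/p(b_k))$ and $c_k=\ln r_k$. Then $c_k\ge2c_{k+1}$. By Lemma 13, from $\tau_0$ on,

$$y_k=|y_{k-1}|-c_k .$$

We claim that there are $2^{k-1}+1$ successive moments, none before $\tau_0$, at which $y_k$ is alternately at most $-c_k$ and at least $c_k$, in either order.

At $\tau_0$ we have $y_1=-c_1$. At the end, $P(a_0)\ge4$ and $P(b_0)\le1.8$. So $y_0>\ln2>2c_1$ and $y_1>c_1$. This proves the claim for $k=1$.

Given such moments for $k$, at each of them $y_{k+1}\ge c_k-c_{k+1}\ge c_{k+1}$. Between two consecutive ones $y_k$ vanishes, by continuity, and there $y_{k+1}=-c_{k+1}$. This proves the claim for $k+1$.

So $y_m$ rises and falls alternately $2^{m-1}$ times. By (c), it is monotone within each phase. ∎

## 9 Discussion

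The worst-case number of phases of the DPSV algorithm lies between $\Omega(n^2)$ and $O(n^{7/2})$. Lemma 8 treats each stage separately, and an analysis that amortizes across stages might narrow this range. Theorem 14 uses exponentially large numbers, so it leaves open whether the simple algorithm is pseudo-polynomial.

Our proof rests on two features. Prices stay below their equilibrium values, and every phase drives some surplus all the way to zero. Other algorithms derived from [3] have similar features, and it would be worth checking whether they too are strongly polynomial as they stand. The lower bounds of [2] show that the use of balanced flows is not by itself enough.
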